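# Enclosing Neighborhoods Attain the Minimax Rate for Noiseless Classification With Smooth Boundaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gupta, Garcia, and Chin selected neighbors for regression by requiring that they enclose the test point, and conjectured that enclosure would also help in other local learning tasks. This paper develops that idea for binary classification of bounded features in a fixed dimension $d$. A distance to enclosure of order $m$ is defined for each label, and the label with the smaller distance is predicted. Each prediction requires two convex programs. For noiseless labels and a boundary of Hölder smoothness $s\le m$, it is proven that this rule attains the minimax error rate with no logarithmic factor. The rule is not told the smoothness, the dimension of the boundary, or the probability near the boundary, and the features need not have a density. Combining the orders gives one rule that is rate optimal for every $s$. On a fixed distribution with a flat boundary and $d\ge2$, its error from $n$ samples is $O(n^{-1+\epsilon})$ for every $\epsilon>0$, whereas a k-NN vote has error at least of order $n^{-1/d}$ however $k$ is chosen. A nonconvex variant of the order-$m$ rule attains the same rates, up to logarithms, when the label noise is bounded away from one half.**

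***Index Terms*—Classification, convex hull, enclosing neighborhood, local learning, minimax rate, nearest neighbors.**

NEAREST neighbor (NN) methods usually select samples by distance and then let them vote. Gupta, Garcia, and Chin [1] proposed a different principle for local linear regression: take neighbors whose convex hull contains the test point. These *enclosing neighborhoods* limit the estimation variance and need no cross validation. Their paper ends with the conjecture that enclosure can improve other local learning tasks, especially when the samples are dense.

We study this conjecture for classification. Simply voting over an enclosing k-NN neighborhood does not exploit a smooth class boundary. If one class is denser than the other, it wins the vote for some distance beyond the boundary, whatever the number of neighbors. We therefore ask which *label* the neighbors enclose more tightly. This question leads to a sequence of rules indexed by an order $m$. The first is essentially the NN rule [2], the second uses convex hulls, and the later ones use enclosure among polynomial features.

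Suppose that the features are bounded, the labels are noiseless, and the boundary has smoothness $s\le m$ and box-counting dimension $q$. Suppose also that margins below $\gamma$ have probability $O(\gamma^\alpha)$. We prove that the order-$m$ rule has error

$$O\big(n^{-\alpha s/(\alpha s+q)}\big),$$

and that no classifier has a better worst-case rate. Nothing else is assumed about the feature distribution. The order can also be selected from the geometry, which leaves nothing to tune.

Rates of this form are known for empirical risk minimization over large model classes [3]–[8]. The contribution here is that they are attained by a neighbor rule, through convex programming, without logarithmic loss and without knowledge of $s$, $q$, or $\alpha$. We know of no earlier rule with these properties. The main tool is a packing theorem for leave-one-out mistakes that holds for arbitrary points and labels.

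Section I states the assumptions. Section II defines the rules and gives the packing theorem. Error rates follow in Section III and lower bounds in Section IV. Section V treats noisy labels, and Section VI discusses the scope of the results.

## I. LOCAL VOTING AND SMOOTH BOUNDARIES

The training pairs $(x_1,y_1),\dots,(x_n,y_n)$ and the test pair $(X,Y)$ are independent and identically distributed. The features lie in the closed unit ball of $\mathbb R^d$ and the labels are $\pm1$. A generic test point is denoted by $g$. Error probabilities are taken over both the training set and the test pair.

A *weighted NN vote* orders the samples by distance from $g$ and predicts

$$\operatorname{sign}\sum_{j=1}^n v_j\,y_{(j)},\qquad v_1\ge\dots\ge v_n\ge0,\quad v_1>0. \tag{1}$$

This includes k-NN and rules based on nonnegative decreasing radial kernels.

Let $\eta(x)=E[Y\mid X=x]$. We describe the classes by a Borel function $f$ on a Borel subset $S$ of the unit ball that has probability one, with $\operatorname{sign}f=\operatorname{sign}\eta$ wherever $\eta\ne0$. The labels are *noiseless* if $f\neq0$ on $S$ and $Y=\operatorname{sign}f(X)$. For a polynomial $P$, let $\|P\|$ be the Euclidean norm of its monomial coefficients. Three conditions will be used.

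**(A1) Smoothness $s>0$.** For each $g\in S$ there is a polynomial $f_g$ of degree less than $s$, with $\|f_g\|\le1$, such that
$$|f(x)-f_g(x)|\le\|x-g\|^s\quad\text{for all }x\in S.$$

**(A2) Boundary dimension $q>0$.** There is an $A\ge1$ such that, for all $0<\rho\le1$, the set
$$\Gamma_\rho=\{x\in S:\ f(x)f(x')<0\text{ for some }x'\in S\text{ with }\|x-x'\|\le\rho\}$$
can be covered by at most $A\rho^{-q}$ balls of radius $\rho$.

**(A3) Margin exponent $\alpha>0$.** For all $\gamma>0$, $\Pr\{|f(X)|\le\gamma\}\le B\gamma^\alpha$.

By Taylor's theorem, a function with finite Hölder norm of order $s$ satisfies (A1) after multiplication by a positive constant, which leaves the labels unchanged. Condition (A2) is a version of the box-counting condition in [6]. It involves only $S$, so $q$ can be much smaller than $d$.

In the standard example, the boundary is the graph of a Hölder function of order $s\ge1$ and the features have a bounded density. Then $q=d-1$ and $\alpha=1$.

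## II. ENCLOSING NEIGHBORHOODS FOR LABELS

Much of NN theory concerns the choice of weights in (1). Samworth [9] found asymptotically optimal weights, and Chaudhuri and Dasgupta [10] gave distribution-dependent rates. Balsubramani *et al.* [11] chose $k$ at each test point by a significance test. Closer to our construction, Vincent and Bengio [12] compared distances to local affine or convex hulls of the classes. Their aim was to smooth the jagged NN boundary, but their rules require a number of neighbors and were evaluated empirically.

A separate literature concerns smooth boundaries. Mammen and Tsybakov [3] established the rate $n^{-s/(s+d-1)}$ for recovering smooth sets, and Tsybakov [4] obtained adaptive classifiers by aggregating empirical risk minimizers. Scott and Nowak used penalized dyadic trees, including trees with polynomial leaves, with logarithmic factors in the rates [5], [6]. Under a geometric margin condition, Kim *et al.* [7] gave upper bounds for neural networks, also with logarithmic factors, and García and Petersen [8] gave lower bounds.

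The distance to enclosure in [1] is the distance from $g$ to the convex hull of its neighbors. To include labels, we use signed polynomial features as in [13]. Fix an integer $m\ge1$. Let $\Phi(x)$ be the vector of all monomials of degree less than $m$, and let $M=\binom{d+m-1}{d}$ be its length. The *order-$m$ distance to enclosure* of label $y$ at $g$ is

$$\Delta_y(g)=\inf_{w\ge0,\ \sum_jw_j<4}\ \frac{\big\|y\Phi(g)-\sum_jw_jy_j\Phi(x_j)\big\|+\sum_jw_j\|x_j-g\|^m}{1-\frac14\sum_jw_j}. \tag{2}$$

The samples with positive weight form the neighborhood. If the first term of the numerator vanishes, then $yP(g)=\sum_jw_jy_jP(x_j)$ for every polynomial $P$ of degree less than $m$. No such polynomial can then agree in sign with the neighbors and give $g$ the label $-y$. In that case we say that the neighbors *enclose* the label $y$. The second term favors nearby samples, and the denominator limits extrapolation.

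The *order-$m$ enclosing rule* predicts the label with the smaller $\Delta_y(g)$. Ties may be broken arbitrarily. Its *clearance* is

$$\rho_m(g)=\max\{\Delta_{+1}(g),\Delta_{-1}(g)\}^{1/m},$$

which measures how far one must go to enclose the rejected label. Taking $w=0$ gives $\Delta_y(g)\le\|\Phi(g)\|\le\sqrt m$, so $\rho_m(g)<2$.

There is a useful dual description. For a polynomial $P$, define

$$V_y(P,g)=\Big\{x:\ yP(x)<-\|x-g\|^m-\tfrac14|P(g)|\Big\}. \tag{3}$$

Call $P$ *admissible at $g$* if its degree is less than $m$, $\|P\|\le1$, and for both labels $y$ the set $V_y(P,g)$ contains no training sample labeled $y$. Appendix B shows that

$$\Delta_y(g)=\max\{-yP(g):\ P\text{ admissible at }g\}. \tag{4}$$

It also shows that this is a second-order cone program, and that neighborhoods of at most $M$ samples suffice in (2). Trying both labels at the test point is an idea from transduction [14], and the duality is of the kind familiar from support vector machines [15].

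The following theorem says that mistakes with large clearance cannot be crowded together.

***Theorem 1 (Packing of Mistakes):*** *Consider any finite set of samples in the unit ball, with any labels. Classify each sample by applying the order-$m$ rule to the remaining samples. For every $\rho>0$, a ball of radius $\rho$ contains at most*
$$K_m=2m\cdot65^d\cdot2^{(m+7)M}$$
*misclassified samples whose clearance lies in $(\rho/2,\rho]$.*

Appendix A contains the proof. The bound does not depend on the number of samples or on their arrangement. We now describe three instances of the construction.

### A. Order One

For $m=1$ the polynomials are constants, and (4) gives
$$\Delta_y(g)=\min\Big\{1,\ \tfrac43\min_{j:\,y_j=y}\|x_j-g\|\Big\}.$$
This is the NN rule whenever the nearest sample is closer than $3/4$. The description of NN through smoothness constraints goes back to von Luxburg and Bousquet [16].

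### B. Order Two

If $g$ lies in the convex hull of the samples of class $y$ within radius $r$, then $\Delta_y(g)\le4r^2/3$. Such samples form an enclosing neighborhood in the sense of [1].

The opposite class can also contribute. Suppose that $a$ is in the convex hull of class $y$, that $b$ is in the convex hull of class $-y$, and that $g=a+\lambda(a-b)$ with $0\le\lambda<3/2$. Then $a$ lies between $g$ and $b$, and label $y$ is again enclosed. At most $d+1$ neighbors are needed for each label.

### C. All Orders Combined

The *combined rule* uses the prediction of the smallest order $m$ that maximizes

$$2^{-2^m}\rho_m(g). \tag{5}$$

The maximum exists because $0\le\rho_m<2$. If $\rho_1(g)>0$, only orders with $2^m<3+\log_2(1/\rho_1(g))$ need to be examined. No data are held out.

## III. ERROR RATES

Smoothness forces a large clearance at every point that is not very near the boundary. Theorem 1 then limits the number of mistakes at such points.

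***Theorem 2 (Error of the Enclosing Rules):*** *Suppose that the labels are noiseless and that (A1) and (A2) hold. For every $m\ge s$, $n\ge1$, and $0<\gamma\le1$, the order-$m$ rule satisfies*

$$\Pr\{\text{error}\}\le\Pr\{|f(X)|\le\gamma\}+\frac{CA\gamma^{-q/s}}{n}, \tag{6}$$

*where $C$ depends only on $d,m,s,q$. The combined rule satisfies (6) for every $s>0$, with $C$ depending only on $d,s,q$. If (A3) also holds, then in either case*

$$\Pr\{\text{error}\}\le(B+CA)\,n^{-\alpha s/(\alpha s+q)}. \tag{7}$$

The proof is in Appendix C. The rules do not use $\gamma$, so (6) holds at its best value for each distribution. In the standard example, (7) gives the rate $n^{-s/(s+d-1)}$. If instead $|f|>\gamma$ on $S$, then $O(\gamma^{-q/s}/\epsilon)$ samples suffice for error $\epsilon$.

## IV. LOWER BOUNDS

### A. Arbitrary Classifiers

The exponent in (7) cannot be improved. The proof, in Appendix D, adapts the usual construction with disjoint bumps [3], [8] to our conditions.

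***Theorem 3:*** *Fix $s,\alpha>0$ and $0<q\le d$, and let $A$ and $B$ be sufficiently large constants depending on $d,s,q,\alpha$. There is a $c>0$ such that, for every $n$ and every classifier, some noiseless distribution satisfying (A1)–(A3) gives error at least $c\,n^{-\alpha s/(\alpha s+q)}$.*

### B. Neighbor Votes

Reference [1] asks how enclosure compares with a cross-validated $k$ in regression. For classification, the next theorem gives a polynomial gap that no choice of $k$ can close.

***Theorem 4:*** *Let $d\ge2$. On the cube $[-d^{-1/2},d^{-1/2}]^d$, let the label be the sign of the first coordinate. Let the density be constant on each class and three times as large on the positive class. Then every vote of the form (1) has error at least $c_d\,n^{-1/d}$, where $c_d>0$. This holds even if the weights depend on the labeled samples, the test point, and the distribution.*

The proof is in Appendix E. The theorem covers cross-validated and locally adaptive values of $k$. It also covers majority votes over the enclosing k-NN and natural neighbors inclusive neighborhoods of [1].

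This distribution satisfies (A1) for every $s>1$, with $q=d-1$ and $\alpha=1$. By Theorem 2, the order-two rule has error $O(n^{-2/(d+1)})$, and the combined rule has error $O(n^{-1+\epsilon})$ for every $\epsilon>0$.

## V. NOISY LABELS

With label noise, a single sample should not be enough to reject a polynomial. We require a statistically significant group of samples, in the spirit of [11].

Let $\mathcal R$ be the family of sets defined by at most $2d+3$ simultaneous polynomial inequalities, strict or weak, of degree at most $2m$. The sets $R\times\{y\}$ with $R\in\mathcal R$ have finite Vapnik–Chervonenkis (VC) dimension. Fix an upper bound $v$ on it that depends only on $d$ and $m$, and put
$$\kappa=2\sqrt{v\ln(2n+1)+\ln(8n)}.$$
Let $n_y(R)$ count the samples in $R$ labeled $y$. Say that $R$ *supports* $y$ if

$$\sqrt{n_y(R)}-\sqrt{n_{-y}(R)}>2\kappa. \tag{8}$$

The *tested rule* changes only the last requirement for admissibility: for both $y$, the set $V_y(P,g)$ must contain no $R\in\mathcal R$ that supports $y$. The distances are then defined by (4), with a supremum in place of the maximum. The prediction and the clearance are defined from them as before.

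***Theorem 5 (Label Noise):*** *Assume (A1) and (A2), and let $m\ge s$ and $n\ge2$. For all $\gamma,h\in(0,1]$, the error of the tested rule exceeds the Bayes error by at most*

$$E\big[|\eta(X)|\,\mathbf 1\{|f(X)|\le\gamma\}\big]+C\ln\frac2\gamma\left(h\Pr\{|\eta(X)|<h\}+\frac{A\gamma^{-q/s}\ln n}{nh}\right), \tag{9}$$

*where $C$ depends only on $d,m,s,q$.*

The proof is in Appendix F. No continuity of $\eta$ is assumed. If $|\eta|$ is bounded below by a positive constant and (A3) holds, then (9) gives excess error
$$O\Big(\big(\ln^2n/n\big)^{\alpha s/(\alpha s+q)}\Big).$$
By Theorem 3, this is optimal up to the logarithm.

Suppose instead that $\eta$ itself is Hölder of order $s$ and that $\Pr\{|\eta(X)|\le h\}=O(h^\alpha)$. Take $f$ proportional to $\eta$, $q=d$, and $h=\gamma$. Then (9) gives $n^{-(1+\alpha)s/((2+\alpha)s+d)}$ up to logarithms. Audibert and Tsybakov [17] obtained this exponent by minimizing the empirical error over a net of regression functions.

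## VI. DISCUSSION

These results give a precise positive answer to the conjecture of [1] for classification with smooth boundaries, provided that enclosure is applied to labels. For noiseless labels, the geometry of the labeled sample selects the neighbors, the scale, and the polynomial order at no cost in rate. Selecting only the number of voters cannot do this.

There are several limitations. The constant $K_m$ is exponential in $M$. It is singly exponential in $d$ for orders one and two, but much larger at higher orders, and we have not tested the rules at practical sample sizes. The tested rule is not a convex program, and its guarantee has logarithmic factors. It remains open whether a convex enclosing rule can attain the minimax rate under label noise.

## APPENDIX A
## PROOF OF THEOREM 1

The following lemma is also used in Appendix F. Put $J=2^{(m+7)M}$.

***Lemma 1:*** *Fix $T>0$ and a label $y$. Let $G$ be a set with $\|g-g'\|^m\le T/8$ for all $g,g'\in G$. For each $g\in G$, let $P_g$ be a polynomial of degree less than $m$ with*
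$$T/2<-yP_g(g)\le T.$$

*(a) If $g,g'\in G$ and $|P_g(g')|>2^{m+2}T$, then for both labels $z$,*
$$V_z(2^{-m}P_g,g')\subseteq V_z(P_g,g)\setminus\{g\}.$$

*(b) If $|P_g(g')|\le2^{m+2}T$ for all $g,g'\in G$, then $G$ is covered by at most $J$ of the sets $V_y(P_g,g)$.*

*Proof of Lemma 1:* (a) Let $x\in V_z(2^{-m}P_g,g')$. Multiplying the inequality in (3) by $2^m$ gives
$$zP_g(x)<-2^m\|x-g'\|^m-2^mT.$$
Since $\|x-g\|^m\le2^m(\|x-g'\|^m+T/8)$, it follows that
$$zP_g(x)<-\|x-g\|^m-\tfrac78\,2^mT<-\|x-g\|^m-T.$$
Because $|P_g(g)|\le T$, this shows both that $x\in V_z(P_g,g)$ and that $x\ne g$.

(b) Restrict the polynomials to $G$ and use the supremum norm. They lie in a ball of radius $2^{m+2}T$ in a normed space of dimension at most $M$. By comparison of volumes, a subfamily with pairwise distances greater than $T/8$ has at most $(1+2^{m+6})^M\le J$ members.

Choose a maximal such subfamily. Each $P_g$ is within $T/8$ of a chosen member $P_a$. Hence
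$$-yP_a(g)>\frac T2-\frac T8=\frac T8+\frac T4\ge\|g-a\|^m+\tfrac14|P_a(a)|,$$
so $g\in V_y(P_a,a)$. ∎

*Proof of Theorem 1:* Cover the given ball by at most $65^d$ balls of radius $\rho/32$. Divide the samples being counted into groups according to:

1) a small ball containing the sample;
2) its label $y$;
3) the value $T\in\{2^{-j}\rho^m:0\le j<m\}$ for which its clearance satisfies $\rho_m^m\in(T/2,T]$.

There are at most $2m\cdot65^d$ groups. It suffices to show that each group $G$ has at most $J$ members. Any two members satisfy $\|g-g'\|^m\le(\rho/16)^m\le T/8$.

A member $g$ is misclassified, so $\Delta_y(g)=\rho_m(g)^m$. By (4), there is a polynomial $P_g$, admissible at $g$ when that sample is left out, with $-yP_g(g)\in(T/2,T]$. The set $V_y(P_g,g)$ contains $g$ and no other sample labeled $y$. In particular, the members of $G$ have distinct locations.

Suppose that $|P_g(g')|>2^{m+2}T$ for two members $g,g'$. By Lemma 1(a), for either label $z$, the set $V_z(2^{-m}P_g,g')$ contains no sample labeled $z$. The sample $g$ is excluded explicitly, and all the others are excluded by the admissibility of $P_g$. Thus $2^{-m}P_g$ is admissible at $g'$. By (4), $\rho_m(g')^m>4T$, which is a contradiction.

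Lemma 1(b) therefore applies. Each covering set contains only one member of $G$, so $|G|\le J$. ∎

## APPENDIX B
## COMPUTING THE DISTANCE TO ENCLOSURE

Write $P=\beta^{\mathsf T}\Phi$. The zero polynomial is admissible, so in (4) we may assume that $|P(g)|=-yP(g)$. The right side of (4) is then the value of the cone program

$$\max_{\|\beta\|\le1}\ -yP(g)\quad\text{subject to}\quad y_jP(x_j)+\|x_j-g\|^m-\tfrac14yP(g)\ge0\ \text{ for all }j.$$

Introduce multipliers $u_j\ge0$ and let $U=\sum_ju_j$. The Lagrangian is affine in $\beta$ and in $u$, and $\beta$ ranges over a compact convex set. By the minimax theorem, the value equals

$$\inf_{u\ge0}\ \Big\|\sum_ju_jy_j\Phi(x_j)-(1+U/4)\,y\Phi(g)\Big\|+\sum_ju_j\|x_j-g\|^m. \tag{10}$$

The substitution $w=u/(1+U/4)$ maps the nonnegative orthant onto the range of $w$ in (2), and $1+U/4=(1-\sum_jw_j/4)^{-1}$. Thus (10) equals (2), which proves (4).

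Finally, given any $u$, hold the vector $\sum_ju_j\big(y_j\Phi(x_j)-y\Phi(g)/4\big)$ fixed and minimize the last sum in (10). This is a feasible linear program, bounded below, with $M$ equality constraints. It has an optimal solution with at most $M$ nonzero entries.

## APPENDIX C
## PROOF OF THEOREM 2

Call a polynomial $P$ of degree less than $m$ *faithful at $g$* if $\|P\|\le1$ and, for both labels $y$, we have $yf\le0$ on $V_y(P,g)\cap S$. A faithful polynomial is admissible for every noiseless training set in $S$. Throughout, put
$$r=(\gamma/4)^{1/s}.$$

***Lemma 2:*** *Let $g\in S$ and $0<\gamma\le1$.*

*(a) If (A1) holds, $m\ge s$, and $|f(g)|>\gamma$, then some polynomial faithful at $g$ has $|P(g)|\ge r^m$.*

*(b) If $f(g)\ne0$, $0<\rho<1$, and $g\notin\Gamma_\rho$, then for every order $m$ some polynomial faithful at $g$ has $|P(g)|>\rho^m$.*

*Proof of Lemma 2:* (a) Take $P=r^{m-s}f_g$. Then $\|P\|\le1$. Since $f_g(g)=f(g)$, we have $|P(g)|\ge4r^m$. For $x\in S$,
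$$|P(x)-r^{m-s}f(x)|\le r^{m-s}\|x-g\|^s\le\|x-g\|^m+r^m\le\|x-g\|^m+\tfrac14|P(g)|.$$
Hence $yf<0$ on $V_y(P,g)\cap S$.

(b) Let $y=\operatorname{sign}f(g)$ and take the constant $P=y\min\{1,4\rho^m/3\}$. The set $V_y(P,g)$ is empty. Every point of $V_{-y}(P,g)$ is within $\rho$ of $g$, and the points of $S$ that close to $g$ satisfy $-yf\le0$. ∎

*Proof of Theorem 2:* We first show that, for every order $m$ and every $b>0$,

$$\Pr\{\text{the order-}m\text{ rule errs and }\rho_m(X)\ge b\}\le\frac{C_qK_mAb^{-q}}{n}. \tag{11}$$

The left side is zero if $b\ge2$, so assume $b<2$. Join the test pair to the training set. By exchangeability, as in the classical leave-one-out bound [18], the left side equals $1/(n+1)$ times the expected number of leave-one-out mistakes with clearance at least $b$.

Divide these mistakes according to the interval $(\rho/2,\rho]$ that contains the clearance, where $\rho\in\{2,1,1/2,\dots\}$ and $\rho\ge b$. For $\rho\in\{1,2\}$, one ball of radius $\rho$ contains all the samples. For $\rho<1$, Lemma 2(b) and (4) place the mistakes in $\Gamma_\rho$. Theorem 1 and (A2) bound the total by
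$$K_m\Big(2+\frac{Ab^{-q}}{1-2^{-q}}\Big)\le C_qK_mAb^{-q}.$$
This proves (11).

If $m\ge s$ and $|f(X)|>\gamma$, then $\rho_m(X)\ge r$ by Lemma 2(a). Taking $b=r$ in (11) proves (6) for the order-$m$ rule.

For the combined rule, let $m_0=\lceil s\rceil$. If $|f(X)|>\gamma$ and order $m$ is selected, then (5) gives
$$\rho_m(X)\ge2^{2^m-2^{m_0}}\rho_{m_0}(X)\ge2^{2^m-2^{m_0}}r.$$
Inequality (11) holds for all orders, including those below $s$. Summing over $m$ gives
$$\Pr\{\text{error},\ |f(X)|>\gamma\}\le\frac{C_qAr^{-q}}{n}\,2^{q2^{m_0}}\sum_{m\ge1}K_m2^{-q2^m}.$$
The series converges because $M\le m^d$, so that $\ln K_m$ grows only polynomially in $m$. This proves (6) for the combined rule. Finally, (7) follows by taking $\gamma=n^{-s/(\alpha s+q)}$. ∎

## APPENDIX D
## PROOF OF THEOREM 3

Choose a compact subset $F$ of the ball of radius $1/4$ about the origin whose covering number at each radius $\rho\le1$ is within constant factors of $\rho^{-q}$. A product of self-similar Cantor sets will do, or a cube if $q=d$. Put $\ell=n^{-1/(\alpha s+q)}$. Then $F$ contains $N\ge c_1\ell^{-q}$ points $z_1,\dots,z_N$ at mutual distance at least $\ell$.

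Fix a unit vector $z_0$ and a smooth function $\psi$ with $\psi=0$ on $F$ and $\psi(z_0)=1$. Let $\varphi$ be a smooth function with values in $[0,1]$, supported in the ball of radius $1/4$, with $\varphi(0)=1$. For signs $\sigma_1,\dots,\sigma_N$, define
$$f_\sigma(x)=c_2\Big(\psi(x)+\ell^s\sum_j\sigma_j\varphi\big((x-z_j)/\ell\big)\Big).$$
The supports of the bumps are at least $\ell/2$ apart. The function in parentheses therefore has Hölder norm of order $s$ bounded independently of $\ell$ and $\sigma$. Thus (A1) holds for a fixed $c_2\le1$. Also $f_\sigma(z_0)=c_2$ and $f_\sigma(z_j)=\sigma_jc_2\ell^s$.

Let $p=\min\{(c_2\ell^s)^\alpha,\,N/(2n)\}$. Give mass $p/N$ to each of $z_1,\dots,z_N$, and give the remaining mass to $z_0$. Condition (A2) holds by the choice of $F$, and (A3) holds whenever $B\ge c_2^{-\alpha}$.

Now choose the signs independently and uniformly. With probability
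$$p(1-p/N)^n\ge p/2,$$
the test point is one of $z_1,\dots,z_N$ and does not occur in the training set. Given this event, the test point, and the training data, its label is a fair coin. The error averaged over $\sigma$ is therefore at least $p/4\ge c\,n^{-\alpha s/(\alpha s+q)}$, and some $\sigma$ attains this bound. ∎

## APPENDIX E
## PROOF OF THEOREM 4

Rescale the cube to $[-1,1]^d$, which preserves the order of the neighbors. The first coordinate has density $1/4$ on $(-1,0)$ and $3/4$ on $(0,1)$. Fix a test point $g=(-t,g')$ with $0<t\le\tau$, where $\tau=cn^{-1/d}$ and $c\le1/10$ is chosen below. Its label is $-1$.

For a training point $(\xi,\xi')$, let $U=|\xi+t|$ and $Z=\|\xi'-g'\|$. These are independent, and the distance to $g$ is $W=\sqrt{U^2+Z^2}$. The density $p_U$ of $U$ equals $1/2$ on $(0,t)$ and $1$ on $(t,9t)$. Given $Z$ and any value $U>t$, the label is positive with probability at least $3/4$.

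The cube $[-1,1]^{d-1}$ is star-shaped about $g'$. Hence $Z$ has density $z^{d-2}\chi(z)$ for a nonincreasing function $\chi$. Given $W=a$, the density of $U$ is proportional to
$$p_U(u)\,(a^2-u^2)^{(d-3)/2}\,\chi\big(\sqrt{a^2-u^2}\big).$$
The last factor is nondecreasing in $u$. If $a\ge C_dt$ for a sufficiently large $C_d$, the middle factor varies by at most a factor of two on $[0,9t]$. The conditional density at every point of $(t,9t)$ is then at least its value at every point of $(0,t)$. Consequently $\Pr\{U\le t\mid W=a\}\le1/9$, and
$$\Pr\{\text{label}=+1\mid W=a\}\ge\frac89\cdot\frac34=\frac23.$$

Choose $c$, depending only on $d$, so small that with probability at least $1/2$ no training point is within $C_d\tau$ of $g$. On this event, condition on all the distances. The ordered labels are independent, and each is positive with probability at least $2/3$. Their partial sums $H_k$ dominate a simple random walk with upward probability $2/3$. That walk stays strictly positive at all times $k\ge1$ with probability $1/3$.

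When all the $H_k$ are positive, summation by parts with $v_{n+1}=0$ gives
$$\sum_jv_jy_{(j)}=\sum_k(v_k-v_{k+1})H_k>0$$
simultaneously for all weights allowed in (1). Test points with $0<t\le\tau$ have probability $\tau/4$, so the error is at least $\tau/24$. ∎

## APPENDIX F
## PROOF OF THEOREM 5

Let $\mu$ be the law of $X$. Constants $C$ depend only on $d,m,s,q$.

*1) Accuracy of the tests.* We use the relative deviation inequalities of Vapnik and Chervonenkis [19, Theorem 5.1]. For a class of VC dimension at most $v$, let $p$ and $\hat p$ be the true and empirical probabilities of a member. Put $e=2\sqrt{(v\ln(2n+1)+\ln(4/\delta))/n}$. Each of the inequalities
$$p-\hat p\le e\sqrt p,\qquad\hat p-p\le e\sqrt{\hat p}$$
holds uniformly over the class with probability at least $1-\delta$.

Take $\delta=1/(2n)$ and write $p_y(R)=\Pr\{X\in R,\,Y=y\}$. With probability at least $1-1/n$,

$$\Big|\sqrt{n_y(R)}-\sqrt{np_y(R)}\Big|\le\kappa\quad\text{for all }R\in\mathcal R\text{ and both }y. \tag{12}$$

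The failure probability is absorbed by the last term of (9), so fix a training set satisfying (12).

If $y\eta\le0$ on $R\cap S$, then $p_y(R)\le p_{-y}(R)$, and $R$ does not support $y$. Thus every faithful polynomial is admissible for the tested rule.

Suppose instead that $y\eta\ge0$ on $R\cap S$ and that $R$ does not support $y$. Put $a=\int_R|\eta|\,d\mu=p_y(R)-p_{-y}(R)$. By (8) and (12),
$$a\le\frac{4\kappa}{\sqrt n}\sqrt{2\mu(R)}\le\frac h2\mu(R)+\frac{16\kappa^2}{nh}.$$
Since $\mu(R)\le a/h+\mu(R\cap\{|\eta|<h\})$, we obtain

$$\int_R|\eta|\,d\mu\le h\,\mu(R\cap\{|\eta|<h\})+\frac{32\kappa^2}{nh}. \tag{13}$$

*2) Covering the mistakes.* Let $\mathcal E$ be the set of $g\in S$ with $|f(g)|>\gamma$ at which the prediction differs from $\operatorname{sign}f(g)$. The excess error is at most the first term of (9) plus $\int_{\mathcal E}|\eta|\,d\mu$.

By Lemma 2(a), the clearance on $\mathcal E$ lies in $[r,2)$, where $r=(\gamma/4)^{1/s}$. Divide $\mathcal E$ into sets $\mathcal E_{T,y}$ on which $\operatorname{sign}f=y$ and $\rho_m^m\in(T/2,T]$, with $T$ an integer power of two. At most $C\ln(2/\gamma)$ of these sets are nonempty. Fix one of them and put $\rho=T^{1/m}\ge r$.

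Take the half-open dyadic cubes of the largest size whose diameter is at most $\rho/8$, and let $\mathcal Q$ consist of those that meet $\mathcal E_{T,y}$. If $\rho<1$, then $\mathcal E_{T,y}\subseteq\Gamma_\rho$ by Lemma 2(b). If $\rho\ge1$, boundedly many of the cubes cover the unit ball. In either case $|\mathcal Q|\le CAr^{-q}$.

For $Q\in\mathcal Q$, put $G=Q\cap\mathcal E_{T,y}$. Each $g\in G$ has an admissible polynomial $P_g$ with $-yP_g(g)\in(T/2,T]$. If $|P_g(g')|>2^{m+2}T$ for some $g'\in G$, Lemma 1(a) makes $2^{-m}P_g$ admissible at $g'$. This contradicts $\rho_m(g')^m\le T$. By Lemma 1(b), $G$ is therefore covered by at most $J$ sets $V_y(P_g,g)$. None of these contains a member of $\mathcal R$ that supports $y$.

*3) Restricting to one class.* Start with the dyadic cubes of the largest size whose diameter is at most one, keeping those that meet the unit ball. Repeatedly subdivide any cube of diameter greater than $r$ on which $f$ takes both signs. A subdivided cube of diameter $b$ meets $\Gamma_b$, so there are at most $CAb^{-q}$ of that size. Summing over sizes, the resulting family $\mathcal L$ has at most $CAr^{-q}$ cubes.

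For each $L\in\mathcal L$ that meets $\mathcal E_{T,y}$, define a subset $L'$ as follows. If $yf\ge0$ on $L\cap S$, put $L'=L$. Otherwise $f$ takes both signs on $L$, so its diameter is at most $r$. In that case choose $z\in L\cap S$ and put
$$L'=L\cap\{yf_z>\gamma/2\}.$$
By (A1), $|f-f_z|\le\gamma/4$ on $L\cap S$. In both cases, $L'$ contains $L\cap\mathcal E_{T,y}$, and $y\eta\ge0$ on $L'\cap S$.

Call the nonempty intersections $Q\cap L'$ *cells*. They are disjoint and cover $\mathcal E_{T,y}$. Two dyadic cubes that meet are nested, and the smaller one determines the pair $(Q,L)$. Hence there are at most $|\mathcal Q|+|\mathcal L|\le CAr^{-q}$ cells. Each is defined by at most $2d+1$ polynomial inequalities of degree at most $2m$.

*4) Summation.* A set of the form (3) can be written as $\{H>0,\ H^2>\|x-g\|^{2m}\}$, where $H=-yP-|P(g)|/4$. Its intersection with a cell therefore belongs to $\mathcal R$. For the covering sets from step 2, this intersection does not support $y$, so (13) applies.

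Each cell requires at most $J$ covering sets. Summing over the disjoint cells gives
$$\int_{\mathcal E_{T,y}}|\eta|\,d\mu\le J\Big(h\Pr\{|\eta(X)|<h\}+\frac{CAr^{-q}\kappa^2}{nh}\Big).$$
Summing over $T$ and $y$, and using $\kappa^2\le C\ln n$, proves (9). ∎
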